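\documentclass[12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[letterpaper, margin = 1in]{geometry}
\usepackage{mathtools, amssymb, amsthm}
\usepackage{enumitem}
\usepackage{cite}
\usepackage{hyperref}
\hypersetup{colorlinks = true, linkcolor = blue, citecolor = blue}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\define}{\stackrel{\Delta}{=}}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\II}{\mathbb{I}}
\DeclareMathOperator{\capa}{Cap}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\arcosh}{arcosh}

\title{\LARGE Order-Optimal Error Counts in Multiple-Model Adaptive Iterative Learning Control of Analytically Parameterized Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

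\begin{document}

\maketitle

\begin{abstract}
This article determines how often a discrete-time Adaptive Iterative Learning Controller must miss an iteration-varying reference at a given sample. The plant has one input, a measured state and matched uncertainty. Its $d$ parameters may jump an unknown number $S$ of times over the iterations, and the control direction need not be known. Without disturbances, and with a rational parameterization of degree $D$ whose models can all cross the reference, we obtain exact tracking in all but $O((S+1)d\log 2D)$ iterations. The main result concerns analytic parameterizations on a compact set, with a known analyticity bound and a known input margin. Without disturbances, a multiple-model controller then has at most $(1+o(1))(S+1)d\log_2\log_2(1/\eps)$ errors larger than $\eps$, as $\eps\to0$. With disturbances of unknown size $\bar w\le\eps/128$, the same controller has $O((S+1)dL\log\lambda/\lambda)$ such errors for small $\eps$, where $L=\log_2(1/\eps)$ and $\lambda=\min\{L,\log_2(\eps/\bar w)\}$. In the worst case, no deterministic controller improves the leading constant of the first analytic bound or the order of the second. Certainty equivalence with a model chosen from past data alone can incur order $L^d$ errors, for fixed $d$. The proof uses the Monge--Amp\`ere capacity of the set of consistent parameters as an energy function. We do not claim computational efficiency.
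\end{abstract}

\section{Introduction} \label{sec:Introduction}

Iterative Learning Control (ILC) applies to systems that execute a task of finite duration many times, and it uses the record of earlier executions to improve later ones \cite{AKM84, BTA2006}. An execution that misses its tolerance may mean a rejected part or a lost batch. The number of such executions is therefore a natural measure of the cost of learning.

When the plant has unknown parameters and the reference changes between iterations, the usual approach is Adaptive ILC, analyzed through an energy function that decreases over iterations \cite{FR2000, XT2002}. Its discrete-time form was developed by Chi \emph{et al.} \cite{CHX2008} from the adaptive control theory in \cite{Goodwin}. Later work allowed an unknown control direction \cite{YWQ2013, YS2012} and iteration-varying parameters \cite{YL2017}. Recently, Gao \emph{et al.} \cite{GST2026} treated nonaffine plants with high relative degree and non-repetitive disturbances of unknown size. Their plant is linear in its parameters. They bound the upper limit of the tracking error, and show that it is zero without disturbances.

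Multiple estimation models are a standard remedy for poor adaptive transients \cite{MM-CT, MM-DT}, and were used for ILC in \cite{FF2015}. Our starting point is the work of Padmanabhan, Makam and George \cite{PMG}, who introduced them in discrete-time Adaptive ILC. Their main result \cite[Theorem 2]{PMG} gives bounded estimates, square-summable identification errors and asymptotic tracking. It assumes a plant that is linear in iteration-invariant parameters and affine in the input, with a bounded regressor and an input gain of known sign and known lower bound. The theorem gives no rate, and the advantage of multiple models is shown by simulation. Iteration-varying parameters and an unknown control direction are left there as future work.

Quantitative results are available in neighbouring problems. Localization-based switching discards many models at each switch \cite{ZMF2000}. Ho \emph{et al.} \cite{HLDY2021} bound the number of control mistakes by following a model consistent with the data. Li \cite{Li2026} obtains polynomial regret rates for least-squares certainty equivalence on nonlinearly parameterized stochastic plants. In online prediction, voting among $M$ models costs order $\log M$ mistakes \cite{L1988, LW1994}, and Doron-Arad \emph{et al.} \cite{DMM2026} bound the loss in realizable regression through covering numbers. For a Lipschitz family with $d$ parameters, voting over a cover gives order $d\log(1/\eps)$ errors larger than $\eps$. This is the best general count that we know of for nonlinear parameterizations, even for prediction. We show that for analytic families without disturbances, the correct count is exponentially smaller.

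The contributions are listed below. Each count refers to one sample and to all iterations together, and $S$ bounds the number of parameter jumps.
\begin{itemize}
\item For disturbance-free plants that are rational of degree $D$ in the parameters, under a sign-change condition on the input, at most $(S+1)d(\log_2D+O(\log\log 4D))$ errors are non-zero (Theorem \ref{thm:Alg}). For the plant of \cite{PMG} with $p$ regressors, the bound is $(S+1)(p+2)$. It needs no bound on the regressor, and only requires the input gain to be non-zero.
\item For analytic parameterizations on a compact set, with a known analyticity bound and input margin, we bound the number of errors above every small tolerance $\eps\ge128\bar w$ (Theorem \ref{thm:Main}). The controller knows neither $\eps$, nor $S$, nor the disturbance size $\bar w$. Without disturbances the count is at most $(1+o(1))(S+1)d\log_2\log_2(1/\eps)$, so that the errors, sorted by size, decay doubly exponentially.
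\item Lower bounds for deterministic controllers match the disturbance-free counts in their leading constants. They match the count with disturbances up to a factor that is independent of $d$, $S$, $\eps$ and $\bar w$ (Theorem \ref{thm:Lower}).
\item On the analytic class, certainty equivalence with a model chosen from past data alone can have order $\log^d(1/\eps)$ errors for fixed $d$, however many models are maintained (Theorem \ref{thm:Lower}).
\end{itemize}

Several ingredients are borrowed. Weighted voting is from \cite{L1988, LW1994}. Choosing an action at which a continuous betting strategy cannot gain is the idea of defensive forecasting \cite{VTS2005}. Measures of a consistent set other than its volume were used in contextual search \cite{PS2018}, and counting components by B\'ezout's inequality follows \cite{Heintz}. The main new step is to weight the models by equilibrium measures, which turns each large error into a loss of capacity.

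Section \ref{sec:Formulation} states the problem. Section \ref{sec:Alg} treats rational parameterizations, and Section \ref{sec:Main} contains the main result. The lower bounds are proved through examples in Section \ref{sec:Examples}, and Section \ref{sec:Conclusion} closes the article.

We write $\lg$ for $\log_2$, $\II$ for the cube $[-1,1]^d$, and $\theta^{(l)}$ for coordinate $l$ of $\theta$. Distances in $\R^d$ and $\CC^d$ are in the maximum norm $\|\cdot\|$, and $\sgn 0=0$. We use twice the following consequence of $\lg(1+y)\le 3y/2$:
\begin{equation} \label{eq:Elementary}
\left(\lg\frac{2}{1+y}\right)^{-1}\le 1+6y, \qquad 0\le y\le\tfrac12 .
\end{equation}

\section{Problem Formulation} \label{sec:Formulation}

Let $k\in\{1,2,\ldots\}$ index the iterations and $t\in\mathcal I_T=\{0,\ldots,T-1\}$ the samples. The plant is
\begin{align}
x_{i,k}(t+1)&=x_{i+1,k}(t), \qquad i=1,\ldots,n-1, \nonumber\\
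x_{n,k}(t+1)&=f\big(t,\theta_k(t),x_k(t),u_k(t)\big)+w_k(t). \label{eq:Plant}
\end{align}
The state $x_k(t)\in\R^n$ is measured, the input $u_k(t)$ is scalar, and $f$ is known. The parameter $\theta_k(t)\in\R^d$ and the disturbance $w_k(t)$ are unknown. The reference model is
\begin{align}
x_{i,m,k}(t+1)&=x_{i+1,m,k}(t), \qquad i=1,\ldots,n-1, \nonumber\\
x_{n,m,k}(t+1)&=\rho_k(t), \label{eq:Ref}
\end{align}
where $\rho_k(t)$ is available when $u_k(t)$ is chosen.

A separate copy of the controller runs for each sample. We therefore fix $t$, omit it from the notation, and put
$$
e_k\define x_{n,k}(t+1)-\rho_k(t), \qquad F_k(\theta,u)\define f(t,\theta,x_k(t),u)-\rho_k(t).
$$
The tracking error then satisfies
\begin{equation} \label{eq:Error}
e_k=F_k(\theta_k,u_k)+w_k .
\end{equation}
The controller knows the function $F_k$ before it chooses $u_k$, and observes $e_k$ afterwards. An estimation model is a parameter value $\hat\theta$. It predicts the error $F_k(\hat\theta,u_k)$, and its identification error is $e_k-F_k(\hat\theta,u_k)$. The objective is to keep the \emph{error count}
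$$
N(\eps)\define\#\{k\ge1:\ |e_k|>\eps\}
$$
small. Asymptotic tracking is the statement that $N(\eps)$ is finite for each $\eps>0$.

The first assumption holds throughout. The second is used in Section \ref{sec:Alg} and the third in Section \ref{sec:Main}. Each is understood to hold at every sample.

\begin{assumption} \label{asm:Basic}
The parameters $\theta_k$ lie in a known set $\Theta\subset\R^d$, and $F_k(\theta,\cdot)$ is continuous for $\theta\in\Theta$. There are at most $S$ indices $k$ with $\theta_{k+1}\ne\theta_k$, and $|w_k|\le\bar w$. The finite numbers $S$ and $\bar w$ are not given to the controller.
\end{assumption}

\begin{assumption}[Rational parameterization] \label{asm:Alg}
There is a known integer $D\ge1$ such that, for every $k$:
\begin{enumerate}[label=(\alph*)]
\item For each $u$, $F_k(\cdot,u)=P_1/P_2$ on $\Theta$, where $P_1,P_2$ are real polynomials of total degree at most $D$ and $P_2$ has no zero in $\Theta$.
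\item For each finite $\Theta_0\subset\Theta$, there is an interval $[u^-,u^+]$ of admissible inputs with $F_k(\theta,u^-)F_k(\theta,u^+)\le0$ for all $\theta\in\Theta_0$.
\end{enumerate}
\end{assumption}

For $0<\tau\le1$, define the following complex neighbourhood of $\II$, a product of ellipses:
$$
\Omega\define\big\{z\in\CC^d:\ |z^{(l)}-1|+|z^{(l)}+1|<2\cosh\tau\ \text{ for all } l\big\}.
$$

\begin{assumption}[Analytic parameterization] \label{asm:Ana}
The set $\Theta\subset\II$ is compact. There are known constants $\tau\in(0,1]$ and $r>0$, and known intervals $[u_k^-,u_k^+]$ of admissible inputs, such that for every $k$:
\begin{enumerate}[label=(\alph*)]
\item For each $u\in[u_k^-,u_k^+]$, $F_k(\cdot,u)$ extends holomorphically to $\Omega$, with modulus at most $1$.
\item For each $\theta\in\Theta$, the numbers $F_k(\theta,u_k^-)$ and $F_k(\theta,u_k^+)$ have opposite signs and modulus at least $r$.
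\end{enumerate}
\end{assumption}

\begin{remark} \label{rem:Source}
The plant of \cite{PMG} has $\bar w=0$, $S=0$ and
\begin{equation} \label{eq:Linear}
f=\vartheta^T\xi(x)+bu+c, \qquad \theta=(\vartheta,b,c)\in\R^{p+2},
\end{equation}
where $c$ is the iteration-invariant disturbance. It satisfies Assumption \ref{asm:Alg} with $D=1$, $d=p+2$, $\Theta=\{b\ne0\}$ and unrestricted inputs, for any function $\xi$.
\end{remark}

\begin{remark}
In both assumptions, (b) says that the input can move the output across the reference. The direction of crossing may depend on $\theta$, and monotonicity in $u$ is not required. In Assumption \ref{asm:Ana}, an unknown direction corresponds to a disconnected $\Theta$, such as a box with a slab around $b=0$ removed.
\end{remark}

\begin{remark}
The bound $1$ in Assumption \ref{asm:Ana}(a) is a choice of units: if the known bound is $B$, divide \eqref{eq:Error} by $B$. Suitable $\tau$ and $B$ exist whenever the states, inputs and references range over compact sets and $f$ is real-analytic near the corresponding compact set of arguments, with $\theta\in\II$. Unknown frequencies, exponential rates and weights of $\tanh$ networks are examples. The proofs themselves use no regularity in the state.
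\end{remark}

\begin{remark}
With arbitrary references and initial states, the iterations that reveal new information can be postponed for any length of time. This is why we bound the number of large errors and not the index of the last one.
\end{remark}

\section{Exact Tracking for Rational Parameterizations} \label{sec:Alg}

In this section $\bar w=0$. The parameters that explain the data then satisfy polynomial equations. We cover them by irreducible varieties and keep one estimation model on each variety.

\subsection{Control and Identification Laws}

The controller stores a non-empty set $V\subset\Theta$ and a finite list $\mathcal Z$ of irreducible varieties in $\CC^d$ that covers $V$. Each $Z\in\mathcal Z$ carries a model $\hat\theta_Z\in Z\cap V$. Initially $V=\Theta$ and $\mathcal Z=\{\CC^d\}$. With $\kappa\define\lg(4D)\ge2$, define the weights and their total by
\begin{equation} \label{eq:Phi}
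\omega(Z)\define(\kappa D)^{\dim Z}\deg Z, \qquad \Phi\define\sum_{Z\in\mathcal Z}\omega(Z).
\end{equation}
The input $u_k$ is chosen so that some model predicts zero error and
\begin{equation} \label{eq:Median}
\sum_{Z:\,F_k(\hat\theta_Z,u_k)>0}\omega(Z)\le\frac\Phi2, \qquad
\sum_{Z:\,F_k(\hat\theta_Z,u_k)<0}\omega(Z)\le\frac\Phi2 .
\end{equation}
Thus the controller switches to a weighted median model. The choice depends on the current state and reference.

Once $e_k$ is observed, write $F_k(\cdot,u_k)=P_1/P_2$ and let $R_k\define P_1-e_kP_2$. The zeros of $R_k$ in $\Theta$ are the parameters with zero identification error. If $R_k$ vanishes on all of $V$, nothing is changed. Otherwise the following steps are taken.
\begin{itemize}
\item \emph{Reset, if needed.} If $R_k$ has no zero in $V$, restore $V=\Theta$ and $\mathcal Z=\{\CC^d\}$.
\item \emph{Cut.} Replace $V$ by $V\cap\{R_k=0\}$. Replace each $Z$ by those irreducible components of $Z\cap\{R_k=0\}$ that meet the new $V$, and choose a model in $V$ on each.
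\end{itemize}
Since $R_k(\theta_k)=0$, the set $V$ is non-empty after a reset and cut.

\subsection{Convergence Analysis}

\begin{theorem} \label{thm:Alg}
Let Assumptions \ref{asm:Basic} and \ref{asm:Alg} hold with $\bar w=0$. Put $\nu_1=1$, and $\nu_D=\lg D+\lg\lg(4D)+12$ for $D\ge2$. The laws above are well defined and have the following properties.
\begin{enumerate}
\item At each sample, $N(0)\le(S+1)d\,\nu_D$.
\item At most $D^d$ models are in use for each sample. After finitely many iterations the models stop changing, and all their identification errors are zero.
\item If $x_k(0)=x_{m,k}(0)$ for all $k$, then the plant and reference trajectories coincide on $\{0,\ldots,T\}$ in all but at most $T(S+1)d\,\nu_D$ iterations.
\end{enumerate}
\end{theorem}

\begin{proof}
Part 1 constructs the input, Part 2 proves statement 1, and Part 3 proves the other two.

\vspace{0.5em}\noindent\emph{Part 1: Existence of the Input:}

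\noindent
Take $[u^-,u^+]$ from Assumption \ref{asm:Alg}(b) for the current models. Let $U_+$ and $U_-$ be the subsets of this interval on which the first and the second inequality in \eqref{eq:Median} fail. They are disjoint and relatively open. Neither contains both endpoints, because two strict majorities share a model, and no model has the same strict sign at both endpoints. By connectedness, some $u$ lies in neither set.

The inputs in the interval at which some model predicts zero form a closed set, which is non-empty by the intermediate value theorem. Move $u$ to a nearest point of this set. Each prediction keeps its sign or becomes zero, so \eqref{eq:Median} still holds.

\vspace{0.5em}\noindent\emph{Part 2: Number of Errors:}

\noindent
A \emph{phase} starts at $k=1$ or at an iteration with a reset, and ends just before the next reset. If consecutive phases start at $k'$ and $k''$, no parameter explains all the data from $k'$ to $k''$. Hence $\theta_{k+1}\ne\theta_k$ for some $k'\le k<k''$, and there are at most $S+1$ phases.

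We use B\'ezout's inequality in the following form \cite{Heintz}, \cite[Section I.7]{Hartshorne}. If a polynomial $R$ of degree at most $D$ does not vanish identically on an irreducible variety $Z$, then all components of $Z\cap\{R=0\}$ have dimension $\dim Z-1$, and their degrees sum to at most $D\deg Z$. Their total weight is therefore at most $\omega(Z)/\kappa$. In particular, a cut never increases $\Phi$.

Suppose $e_k\ne0$. Some model predicts zero, so $R_k$ does not vanish on all of $V$ and a cut occurs. Suppose first that there is no reset. If $R_k$ vanishes identically on $Z$, then $\hat\theta_Z$ predicts $e_k$. By \eqref{eq:Median}, such varieties have total weight at most $\Phi/2$. The cut thus multiplies $\Phi$ by at most $(1+1/\kappa)/2$. If there is a reset, $R_k$ is not the zero polynomial, and the cut multiplies the restored value $(\kappa D)^d$ by at most $1/\kappa\le(1+1/\kappa)/2$.

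Since $\Phi\ge1$ always, \eqref{eq:Elementary} shows that the number of non-zero errors in a phase is at most
$$
d\,\lg(\kappa D)\,(1+6/\kappa)\le d\,(\lg D+\lg\kappa+12),
$$
where we used $\lg(\kappa D)\le2\kappa$. If $D=1$, the list consists of one affine subspace, and its model predicts zero. Each non-zero error lowers its dimension, so a phase has at most $d$ of them.

\vspace{0.5em}\noindent\emph{Part 3: Models and State Errors:}

\noindent
By B\'ezout's inequality, a cut does not increase $\sum_Z D^{\dim Z}\deg Z$. This sum starts at $D^d$ and bounds the length of the list. Within a phase, a cut occurs only if $R_k$ is outside the linear span of the earlier polynomials of that phase. The polynomials of degree at most $D$ form a finite-dimensional space, so there are finitely many cuts in all. After the last one, each $R_k$ vanishes on $V$, and hence at every model. This proves statement 2.

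With equal initial states, \eqref{eq:Plant} and \eqref{eq:Ref} show that each component of $x_k(t)-x_{m,k}(t)$ is either zero or the error $e_k$ of an earlier sample. Summing statement 1 over the $T$ samples gives statement 3.
\end{proof}

By Remark \ref{rem:Source}, this controller gives the plant of \cite{PMG} eventually constant estimates and eventually zero errors, in place of the asymptotic conclusions of \cite[Theorem 2]{PMG}. It also allows parameter jumps and an unknown control direction. For $D=1$ and $S=0$, the dimension count is the classical one behind the orthogonalized projection algorithm \cite{Goodwin}, and one model suffices. Theorem \ref{thm:Alg} depends on exact equalities, however. The next section replaces degree and dimension by a quantity that tolerates disturbances and applies to analytic functions.

\section{Multiple Estimation Models for Analytic Parameterizations} \label{sec:Main}

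We now work under Assumption \ref{asm:Ana}. The volume of the set of parameters consistent to accuracy $\delta$ can fall to order $\delta^d$, so it can be halved about $d\lg(1/\delta)$ times. Its capacity can fall only to order $(\ln(1/\delta))^{-d}$, and can be halved only about $d\lg\lg(1/\delta)$ times. The task is to weight the models so that large errors reduce the capacity.

We need some standard pluripotential theory. Let $\mathrm{PSH}(G)$ denote the plurisubharmonic functions on a bounded convex domain $G\subset\CC^d$, and let $(dd^cv)^d$ be the Monge--Amp\`ere measure of a bounded $v\in\mathrm{PSH}(G)$. For compact $K\subset G$, put
$$
\capa(K,G)\define\sup\Big\{\int_K(dd^cv)^d:\ v\in\mathrm{PSH}(G),\ -1\le v\le0\Big\}.
$$
This increases with $K$, decreases with $G$, and is invariant under invertible complex affine maps. The \emph{relative extremal function} $\varphi_K$ is the upper semicontinuous regularization of
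$$
\sup\{v\in\mathrm{PSH}(G):\ v\le0,\ v\le-1\text{ on }K\},
$$
and $\mu_K\define(dd^c\varphi_K)^d$ is the \emph{equilibrium measure}. The following facts are used without proof.
\begin{enumerate}[label=(P\arabic*)]
\item The function $\varphi_K$ is plurisubharmonic, takes values in $[-1,0]$, and tends to $0$ at $\partial G$. The measure $\mu_K$ is carried by $K$ and has finite mass $\capa(K,G)$. Also, $\varphi_K=-1$ almost everywhere for $\mu_K$ \cite{BT1982}, \cite[Chapter 4]{Klimek}.
\item Let $v_0,\ldots,v_d\in\mathrm{PSH}(G)$ be bounded, tend to $0$ at $\partial G$, and have finite Monge--Amp\`ere mass. Then $\int_Gv_0\,dd^cv_1\wedge\cdots\wedge dd^cv_d$ is finite and symmetric in $v_0,\ldots,v_d$, and the wedge product is a positive measure \cite{Cegrell}.
\item The Green function of the cube,
$$
\Gamma(z)\define\max_l\ \arcosh\frac{|z^{(l)}-1|+|z^{(l)}+1|}{2},
$$
is continuous and plurisubharmonic on $\CC^d$, and $\int_\II(dd^c\Gamma)^d>0$. For $m>0$, the relative extremal function of $\II$ in $\{\Gamma<m\}$ is $\Gamma/m-1$ \cite[Chapters 4 and 5]{Klimek}.
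\end{enumerate}
We scale $d^c$ so that $\int_\II(dd^c\Gamma)^d=1$. Then $\capa(\II,\{\Gamma<m\})=m^{-d}$. Unless another domain is shown, $G=\Omega$.

\subsection{Control and Identification Laws}

The models are arranged in banks. There is one bank for each pair of positive integers $(i,j)$ with $2^{1-i}\le r$ and $j\ge i+4$. It aims at a tracking tolerance of order $2^{-i}$, and supposes that the disturbance is at most $2^{-j}$. Its constants, with the label $(i,j)$ omitted, are
\begin{equation} \label{eq:Constants}
\begin{gathered}
\delta=2^{-j},\qquad h=\frac{\delta\tau^2}{4},\qquad \gamma=\frac{i+3}{j+1},\qquad a=\frac1{1-\gamma}=\frac{j+1}{j-i-2},\\
\eta=\min\{\gamma,\tfrac12\},\qquad \sigma=\frac{1-\eta}{1+\eta},\qquad n_0=\big\lceil\tau^{-2}\exp(a)\big\rceil .
\end{gathered}
\end{equation}
The bank divides $\II$ into $n_0^d$ equal closed cubes $Q$. It stores a non-empty compact set $V\subset\Theta$, initially $\Theta$, and a gain $W>0$, initially $\pi_i\pi_j$. Here
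$$
\pi_i\define\frac1{2i(i+1)}+
\begin{cases}
\dfrac1{2(m+1)(m+2)} & \text{if } i=2^m,\ m=0,1,\ldots,\\
0&\text{otherwise.}
\end{cases}
$$
Since $\sum_i\pi_i=1$, the initial gains sum to at most $1$.

\subsubsection{Models and Weights}
For each cube $Q$ that meets $V$, let
$$
K_Q\define\{\theta\in Q:\ \dist(\theta,V\cap Q)\le h\}.
$$
The energy function of the bank is
\begin{equation} \label{eq:Psi}
\Psi(V)\define\sum_{Q:\,Q\cap V\ne\emptyset}\capa(K_Q)^a .
\end{equation}
It is positive by \eqref{eq:Range} below. For each such $Q$, choose finitely many models in $V\cap Q$ so that every point of $V\cap Q$ is within $h$ of one of them. Assign each point of $K_Q$ to a nearest one of these models, breaking ties in a fixed order. This partitions $K_Q$ into Borel cells $A(\hat\theta)$, each within $2h$ of its model. The weight of a model is
\begin{equation} \label{eq:Weights}
\omega(\hat\theta)\define\frac{\capa(K_Q)^{a-1}\,\mu_{K_Q}\big(A(\hat\theta)\big)}{\Psi(V)} .
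\end{equation}
A point chosen for two cubes counts as two models. By (P1), the weights in a bank sum to $1$. They do not depend on the input.

\subsubsection{Control Law}
Let $s_i(y)\define\sgn(y)\min\{1,\max\{0,2^i|y|-1\}\}$. This continuous odd function is zero for $|y|\le2^{-i}$ and equals $\sgn y$ for $|y|\ge2^{1-i}$. The vote of bank $(i,j)$ on an input $u$ is
$$
v_{ij}(u)\define\sum_{\hat\theta}\omega(\hat\theta)\,s_i\big(F_k(\hat\theta,u)\big)\in[-1,1].
$$
The controller applies any $u_k\in[u_k^-,u_k^+]$ at which the votes balance:
\begin{equation} \label{eq:Control}
\sum_{(i,j)}W_{ij}\,\sigma_{ij}\,v_{ij}(u_k)=0 .
\end{equation}

\subsubsection{Identification Law}
After $e_k$ is observed, each bank sets
\begin{align}
W&\leftarrow W\big(1+\sigma\sgn(e_k)\,v(u_k)\big), \label{eq:Gain}\\
V'&\define\{\theta\in V:\ |e_k-F_k(\theta,u_k)|\le\delta\}. \label{eq:Set}
\end{align}
If $V'$ is non-empty, it replaces $V$. Otherwise the bank \emph{resets} $V$ to $\Theta$ and keeps its updated gain. The models and weights are then formed again from $V$.

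\subsection{Convergence Analysis}

For a tolerance $\eps>0$, put
\begin{equation} \label{eq:L}
L\define\lg(1/\eps), \qquad \lambda\define\min\{L,\ \lg(\eps/\bar w)\},
\end{equation}
with $\lambda=L$ if $\bar w=0$. The letter $C$ denotes positive constants that depend only on $\tau$. The following is our main result.

\begin{theorem} \label{thm:Main}
Let Assumptions \ref{asm:Basic} and \ref{asm:Ana} hold. The laws \eqref{eq:Control}--\eqref{eq:Set} are well defined, and the following statements hold at each sample.
\begin{enumerate}
\item For every $\eps>0$ with $128\bar w\le\eps\le\min\{r,1/128\}$,
$$
N(\eps)\le C\,(S+1)\,d\,\frac{L\lg\lambda}{\lambda}.
$$
\item If, in addition, $\bar w\le\eps^{12\lg L}$, then
$$
N(\eps)\le(S+1)\,d\,\big(\lg L+C\lg\lg L\big).
$$
\item Let $\bar w=0$ and $1<\chi<2^{1/((S+1)d)}$. Then the $m$\textup{th} largest of the numbers $|e_k|$ is at most $2^{-\chi^m}$ for all $m\ge m_0(\chi,S,d,\tau,r)$. In particular, $\sum_k|e_k|^\alpha<\infty$ for every $\alpha>0$. If also $x_k(0)=x_{m,k}(0)$ for all $k$, the same summability holds for each component of the state tracking error.
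\end{enumerate}
\end{theorem}

\begin{proof}
Part 1 bounds the range of $\Psi$. Part 2 shows that $\Psi$ contracts when models of substantial weight predict wrongly. Part 3 shows that the input exists and converts this contraction into an error count for each bank. Part 4 selects the banks that give the three statements.

\vspace{0.5em}\noindent\emph{Part 1: Range of the Energy Function:}

\noindent
Since $2\cosh\tau\ge2+\tau^2$, every point at distance less than $\tau^2/2$ from $\II$ belongs to $\Omega$. Cauchy's estimate on complex lines through points of $\II$ gives
\begin{equation} \label{eq:Lipschitz}
|F_k(\theta,u)-F_k(\theta',u)|\le2\tau^{-2}\|\theta-\theta'\|, \qquad \theta,\theta'\in\II,\quad u\in[u_k^-,u_k^+].
\end{equation}
Thus $F_k(\cdot,u)$ changes by at most $\delta$ over a distance $2h$ in $\II$.

We estimate the capacity of a cube by comparison with its Green function, as in \cite{AT1984}. Let $J\subset\II$ be a cube with centre $c$ and half-side $s$, and let $\Gamma_J(z)=\Gamma((z-c)/s)$. On $\Omega$ we have $\|z\|\le2$ and $\|z-c\|\le3$. As $\Gamma(z)\le\ln(2\|z\|+2)$, it follows that $0\le\Gamma_J\le\ln(8/s)$ on $\Omega$. Using $\Gamma_J/\ln(8/s)-1$ in the definition of capacity gives
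\begin{equation} \label{eq:CapLower}
\capa(J)\ge\big(\ln(8/s)\big)^{-d}.
\end{equation}

For an upper bound, note that each coordinate of a point of $\{\Gamma<a\}$ has the form $\cos\zeta$ with $|\operatorname{Im}\zeta|<a$. Its distance from $\cos(\operatorname{Re}\zeta)$ is less than $\sinh a$. A cube $Q$ of the partition has half-side $1/n_0\le\tau^2\exp(-a)$, so points of $\{\Gamma_Q<a\}$ are at distance less than $\tau^2/2$ from $Q$. Hence $\{\Gamma_Q<a\}\subset\Omega$, and
\begin{equation} \label{eq:CapUpper}
\capa(Q)\le\capa(Q,\{\Gamma_Q<a\})=a^{-d}.
\end{equation}

As $a\le(j+1)/2$, the side of $Q$ satisfies $2/n_0\ge\tau^2\exp(-a)\ge h$. Therefore each $K_Q$ contains a cube of side $h$. With $M\define\ln\big(64/(\delta\tau^2)\big)$, the bounds \eqref{eq:CapLower} and \eqref{eq:CapUpper} give
\begin{equation} \label{eq:Range}
M^{-da}\le\Psi(V)\le n_0^d\,a^{-da}
\end{equation}
for every non-empty compact $V\subset\Theta$. Let $2^H$ be the ratio of the upper to the lower bound. We have $\lg n_0\le Ca$. Also $M\le C(j+1)$, so that $M/a\le C(j-i)$. Consequently
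\begin{equation} \label{eq:H}
H=d\lg n_0+da\lg(M/a)\le da\big(\lg(j-i)+C\big).
\end{equation}

\vspace{0.5em}\noindent\emph{Part 2: Contraction of the Energy Function:}

\noindent
We first recall a consequence of (P2). For compact sets $K'\subset K\subset\Omega$,
\begin{equation} \label{eq:Comparison}
\capa(K')\le\int(-\varphi_{K'})\,d\mu_K .
\end{equation}
To verify it, let
$$
E_m=\int(-\varphi_{K'})\,(dd^c\varphi_K)^m\wedge(dd^c\varphi_{K'})^{d-m}, \qquad 0\le m\le d.
$$
For $m<d$, the symmetry in (P2) and the inequality $\varphi_K\le\varphi_{K'}$ give
$$
E_{m+1}=\int(-\varphi_K)\,(dd^c\varphi_K)^m\wedge(dd^c\varphi_{K'})^{d-m}\ge E_m .
$$
By (P1), $E_0=\capa(K')$, while $E_d$ is the right side of \eqref{eq:Comparison}.

Fix a bank and an iteration, and write $F=F_k(\cdot,u_k)$. Call a model \emph{wrong} if $|F(\hat\theta)-e_k|>2^{-i}$, and let $q$ be the total weight of the wrong models. We claim that if $V'\ne\emptyset$, then
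\begin{equation} \label{eq:Contraction}
\Psi(V')\le(1-q+q\eta)\,\Psi(V).
\end{equation}

Since $V'\ne\emptyset$, we have $|e_k|\le1+\delta$, and so $|F-e_k|\le4$ on $\Omega$. The function
$$
\psi\define\max\left\{-1,\ \frac{\lg\big(|F-e_k|/4\big)}{j+1}\right\}
$$
is therefore non-positive, and it is plurisubharmonic because $F$ is holomorphic. Let $Q$ meet $V'$, and let $K_Q'\subset K_Q$ be the set formed from $V'$. By \eqref{eq:Set} and \eqref{eq:Lipschitz}, $|F-e_k|\le2\delta$ on $K_Q'$. Thus $\psi=-1$ there, and $\psi\le\varphi_{K_Q'}$ on $\Omega$.

On the cell of a wrong model, \eqref{eq:Lipschitz} gives $|F-e_k|\ge2^{-i}-\delta\ge2^{-i-1}$. Hence $-\psi\le\gamma$ on that cell, while $-\psi\le1$ everywhere. Let $q_Q$ be the fraction of the mass of $\mu_{K_Q}$ that lies in cells of wrong models. By \eqref{eq:Comparison},
$$
\capa(K_Q')\le\int(-\psi)\,d\mu_{K_Q}\le(1-q_Q+q_Q\gamma)\capa(K_Q).
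$$
The function $y\mapsto y^a$ is convex. Moreover, $\gamma^a\le\gamma$ and $\gamma^a\le\exp(a(\gamma-1))=\exp(-1)$, so $\gamma^a\le\eta$. It follows that
$$
\capa(K_Q')^a\le(1-q_Q+q_Q\eta)\capa(K_Q)^a .
$$
Cubes that meet $V$ but not $V'$ contribute nothing to $\Psi(V')$. By \eqref{eq:Weights}, $\sum_Qq_Q\capa(K_Q)^a=q\Psi(V)$, where the sum is over all cubes meeting $V$. Summing over these cubes proves \eqref{eq:Contraction}.

\vspace{0.5em}\noindent\emph{Part 3: Growth of the Gains:}

\noindent
Suppose that the gains are positive and sum to at most $1$, as they do initially. The sum in \eqref{eq:Control} then converges uniformly in the input and is continuous. Since $2^{1-i}\le r$, Assumption \ref{asm:Ana}(b) gives $v_{ij}(u_k^-)=-v_{ij}(u_k^+)$ for every bank. Thus \eqref{eq:Control} has a solution. The update \eqref{eq:Gain} keeps the gains positive, since $\sigma<1$, and by \eqref{eq:Control} it preserves their sum. By induction the laws are well defined, and every gain is at most $1$ at all times.

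Fix a bank. Let $G_k=1+\sigma$ if $|e_k|>3\cdot2^{-i}$, and $G_k=1$ otherwise. For a model $\hat\theta$, consider
$$
1+\sigma\sgn(e_k)\,s_i(F(\hat\theta)).
$$
If the model is not wrong, this number is at least $G_k$. Indeed, $s_i(F(\hat\theta))\ne0$ implies $|F(\hat\theta)|>2^{-i}$, and then $e_k$ has the sign of $F(\hat\theta)$. If $|e_k|>3\cdot2^{-i}$, then also $|F(\hat\theta)|>2^{1-i}$, and $s_i$ is saturated. If the model is wrong, the number is at least $1-\sigma=\eta(1+\sigma)\ge\eta G_k$. Averaging over the models yields
\begin{equation} \label{eq:Growth}
1+\sigma\sgn(e_k)\,v(u_k)\ge G_k\,(1-q+q\eta).
\end{equation}
The right side is at least $G_k\Psi(V')/\Psi(V)$ if there is no reset, by \eqref{eq:Contraction}. It is at least $G_k\eta$ in any case.

Now suppose $\bar w\le\delta$. Consider a block of iterations that starts at $k=1$ or just after a reset, and ends with the next reset. If $\theta_k$ were constant on the block, its value would survive every update \eqref{eq:Set} in it, which is impossible. The blocks are disjoint, so the bank resets at most $S$ times.

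Multiply \eqref{eq:Growth} over the first $k'$ iterations. The ratios of $\Psi$ form at most $S+1$ telescoping products, and each is at least $2^{-H}$ by \eqref{eq:Range}. Therefore
$$
1\ge W\ge\pi_i\pi_j\;\eta^S\,2^{-(S+1)H}\prod_{k\le k'}G_k .
$$
Let $k'\to\infty$ and recall that $1+\sigma=2/(1+\eta)$. For every bank with $\bar w\le2^{-j}$, we obtain
\begin{equation} \label{eq:Master}
N(3\cdot2^{-i})\,\lg\frac2{1+\eta}\le(S+1)H+S\lg\frac1\eta+\lg\frac1{\pi_i\pi_j}.
\end{equation}

\vspace{0.5em}\noindent\emph{Part 4: Choice of the Bank:}

\noindent
The hypotheses of statement 1 give $7\le\lambda\le L$. In both choices below, $i\ge L+2$. Hence $2^{1-i}\le\eps\le r$ and $N(\eps)\le N(3\cdot2^{-i})$.

For statement 1, take $i=\lceil L\rceil+2$ and $j=\lfloor L+\lambda\rfloor$. Then $\lambda-4<j-i\le\lambda$, so $j\ge i+4$ and the bank exists. Also $\bar w\le2^{-L-\lambda}\le2^{-j}$. From $j+1\le2L+1$ we get $\gamma\ge1/2$, so $\eta=1/2$. From $j-i-2>\lambda-6\ge\lambda/7$ we get $a\le21L/\lambda$. Thus \eqref{eq:H} gives $H\le CdL\lg\lambda/\lambda$. Finally,
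$$
\lg\frac1{\pi_i\pi_j}\le C\lg L\le C\,\frac{L\lg\lambda}{\lambda},
$$
because $(\lg y)/y$ decreases for $y\ge3$. Substitution in \eqref{eq:Master} proves statement 1.

For statement 2, let $i$ be the least power of two with $i\ge L+2$, and let $j$ be the least power of two with $j\ge2i\lg L$. Then $i\le3L$ and $i+4\le j\le4i\lg L\le12L\lg L$. In particular, $\bar w\le2^{-j}$. Further,
$$
\frac1{4\lg L}\le\frac ij\le\gamma\le\frac{2i}{j}\le\frac1{\lg L}<\frac12 .
$$
Hence $\eta=\gamma$ and $a\le1+2/\lg L$, and \eqref{eq:H} gives $H\le d(\lg L+C\lg\lg L)$. Also $\lg(1/\eta)\le C\lg\lg L$. As $i$ and $j$ are powers of two, $\lg(1/(\pi_i\pi_j))\le C\lg\lg L$. By \eqref{eq:Master} and \eqref{eq:Elementary},
$$
N(\eps)\le\Big(1+\frac6{\lg L}\Big)(S+1)\,d\,(\lg L+C\lg\lg L),
$$
which is statement 2 after $C$ is enlarged.

For statement 3, apply statement 2 with $L=\chi^m$ and $m$ large. It gives
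$$
N(2^{-\chi^m})\le m\,(S+1)d\lg\chi+O(\lg m)<m,
$$
since $(S+1)d\lg\chi<1$. This is the bound on the $m$th largest error, and summability follows. The claim about the state error follows from the shift structure of \eqref{eq:Plant} and \eqref{eq:Ref}, as in Theorem \ref{thm:Alg}.
\end{proof}

\begin{remark}
The proof of \eqref{eq:Master} applies to any subfamily of the banks. If one tolerance and one disturbance bound are prescribed, the single bank chosen in Part 4 suffices, and it has finitely many models. Infinitely many banks are used only to serve all tolerances and disturbance levels at once.
\end{remark}

\begin{remark}
Small parameter variations at every iteration are also covered. Suppose $\theta_k$ stays within $\Delta$ of a sequence in $\Theta$ that has at most $S$ jumps. By \eqref{eq:Lipschitz}, Theorem \ref{thm:Main} applies with $\bar w+2\Delta/\tau^2$ in place of $\bar w$.
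\end{remark}

To summarize, take $S=0$. When the tolerance is a fixed multiple of $\bar w$, the count is $O(dL)$, the order given by a cover. When $\bar w\le\eps^{1+c}$ for a fixed $c>0$, it has already fallen to $O(d\lg L)$. For still smaller disturbances the leading constant becomes $1$. We show next that none of these bounds can be improved in the stated sense.

\section{Worst-Case Examples} \label{sec:Examples}

All examples in this section have $n=1$, $T=1$ and $\rho_k=0$. The initial state varies between iterations and is shared by the reference model. We construct the data in response to the inputs, and then exhibit parameters and disturbances that explain them. A deterministic controller produces the same run on the fixed instance so obtained. Repeating a construction $S+1$ times, with a jump between repetitions, multiplies its count by $S+1$. It is therefore enough to treat $S=0$.

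Let $x\mapsto g_x$ map $\R$ onto the set of real polynomials in $\theta$ that have modulus at most $1/4$ on $\Omega$. Consider
\begin{equation} \label{eq:Hard}
x_k(1)=u_k+g_{x_k(0)}(\theta_k)+w_k, \qquad \Theta=\II .
\end{equation}
This plant satisfies Assumption \ref{asm:Ana} with $u_k^\pm=\pm1/2$ and $r=1/4$. Restricted to polynomials of degree at most $D$, it satisfies Assumption \ref{asm:Alg}. To \emph{present} a polynomial $g$ means to choose an initial state $x$ with $g_x=g$. For given $\eps$ and $\bar w$, each construction draws on finitely many polynomials, so a smooth dependence on $x$ would serve equally well.

\begin{theorem} \label{thm:Lower}
Let $0<\eps\le1/128$ and $0\le\bar w\le\eps/128$, with $L$ and $\lambda$ as in \eqref{eq:L}. Take any deterministic causal controller for \eqref{eq:Hard}, which may know $\eps$, $\bar w$ and $S$. Each of the following bounds holds on some instance satisfying Assumption \ref{asm:Basic}.
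\begin{enumerate}
\item Without disturbances, $N(\eps)\ge(S+1)d(\lg L-2)$. If only polynomials of degree at most $D$ are presented, $N(0)\ge(S+1)d\lfloor\lg2D\rfloor$.
\item With disturbances bounded by $\bar w$,
$$
N(\eps)\ge\frac1{40}\,(S+1)\,d\,\frac{L\lg\lambda}{\lambda}.
$$
\item Suppose the controller selects $\hat\theta_k\in\R^d$ before seeing $x_k(0)$, and applies the certainty-equivalent input $u_k=-g_{x_k(0)}(\hat\theta_k)$. Then, without disturbances or jumps,
$$
N(\eps)\ge\binom{D_0+d}{d}-1, \qquad D_0=\left\lfloor\frac{L-3}{\lg(40d^2)}\right\rfloor .
$$
\end{enumerate}
\end{theorem}

Example 1 concerns the plant \eqref{eq:Linear}. Examples 2, 3 and 4 prove the three statements of the theorem.

\subsection{Example 1: Linear Parameterization}

Suppose that the constant function and the $p$ components of $\xi$ in \eqref{eq:Linear} are linearly independent. In the first $p+1$ iterations, use initial states at which the vectors $(\xi(x),1)$ are independent, and return the output $1$ each time. For every $b$, some $(\vartheta,c)$ explains these data. Now use the first initial state again. The output is $1+b(u_{p+2}-u_1)$, which is non-zero for $b=1$ or for $b=2$. The bound $(S+1)(p+2)$ of Theorem \ref{thm:Alg} is therefore exact for deterministic controllers, even if the control direction is known.

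\subsection{Example 2: Nonlinear Parameterization without Disturbances}

Let $D=2^s$, and let $\mathsf T_m$ be the Chebyshev polynomial of degree $m$. On $\Omega$, $|\mathsf T_m(\theta^{(l)})|\le\cosh(m\tau)\le\exp(m)$. Fix a coordinate $l$, and for $m=0,\ldots,s$ present
$$
g(\theta)=\tfrac14\exp(-D)\,\mathsf T_{D/2^m}(\theta^{(l)}).
$$
After the input is chosen, declare the value of the Chebyshev polynomial to be $y_m$, where
$$
|y_0|=\tfrac12, \qquad |y_{m+1}|=\sqrt{(1+y_m)/2},
$$
and the sign of $y_m$ makes its product with the input non-negative. Since $\mathsf T_{2m}=2\mathsf T_m^2-1$, the value $\theta^{(l)}=y_s\in[-1,1]$ explains all these answers.

We have $1-|y_{m+1}|\ge(1-y_{m+1}^2)/2\ge(1-|y_m|)/4$. Hence $1-|y_m|\ge4^{-m}/2$, and so $|y_{m+1}|\ge2^{-m-1}$. Each of the $s+1$ errors therefore has modulus at least
$$
\frac{\exp(-D)}{8D}>2^{-2-5D/2}.
$$
Treating the coordinates in turn gives $d\lg2D$ such errors. Rounding a general degree down to a power of two proves the bound on $N(0)$.

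For the bound on $N(\eps)$, let $D$ be the largest power of two with $D\le2L/7$. As $L\ge7$, we have $2+5D/2\le L$, so all these errors exceed $\eps$. Also $\lg2D>\lg L-2$. This proves statement 1.

\subsection{Example 3: Nonlinear Parameterization with Disturbances}

If $\lambda>L/10$, then $L\lg\lambda/\lambda\le10\lg L\le40(\lg L-2)$, and statement 2 follows from statement 1. Assume therefore that $7\le\lambda\le L/10$, so that $\bar w=\eps2^{-\lambda}$.

We use polynomials that are flat near $\pm1/2$. For $m\ge1$, let
$$
P_m(\zeta)\define\frac{\int_0^{2\zeta}(1-y^2)^{m-1}\,dy}{\int_0^1(1-y^2)^{m-1}\,dy}.
$$
This polynomial is odd, $P_m(1/2)=1$, and the denominator is at least $1/m$. For complex $\zeta$ with $|\zeta|\le R$ and $R\ge1$,
\begin{equation} \label{eq:PGrowth}
|P_m(\zeta)|\le2mR(1+4R^2)^{m-1}\le(10R^2)^m .
\end{equation}
Since $|1-y^2|\le3|1-y|$ on $[0,2]$, we also have, for real $\zeta$,
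\begin{equation} \label{eq:PFlat}
|P_m(\zeta)\mp1|\le(6\varrho)^m \qquad\text{if } |\zeta\mp\tfrac12|\le\varrho\le\tfrac12 .
\end{equation}

Fix a coordinate $l$. We maintain an interval $[c-s,c+s]\subset[-1,1]$ such that every value of $\theta^{(l)}$ in it explains the data for this coordinate with disturbances at most $\bar w$. Initially $c=0$ and $s=1$. Put $b=7+2\lg(1/s)$. As long as $b\le L-3$, let $m=\lfloor(L-3)/b\rfloor$ and present
$$
g(\theta)=2\eps\,P_m\big((\theta^{(l)}-c)/s\big).
$$
By \eqref{eq:PGrowth} with $R=3/s$, its modulus on $\Omega$ is at most $2\eps\,2^{mb}\le1/4$, as required.

Return the output $u_k\pm2\eps$, with the sign chosen so that $|e_k|\ge2\eps$. Replace the interval by its subinterval with centre $c\pm s/2$ and half-length $\varrho s$, where $\varrho=2^{-3-(\lambda+1)/m}$. By \eqref{eq:PFlat}, the disturbance needed at any point of this subinterval is at most $2\eps(6\varrho)^m\le\bar w$.

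It remains to count the steps. Put $y=10\lambda/L\le1$. Since $m\ge(L-3)/(2b)\ge L/(4b)$, the new value of $b$ is
$$
b+6+\frac{2(\lambda+1)}m\le(1+y)b+6 .
$$
Thus $b+6/y$ grows by a factor of at most $1+y$ per step. The construction starts at $b=7$ and stops once $b>L-3$. The number $\nu$ of steps consequently satisfies
$$
(1+y)^\nu\ge\frac{y(L-3)+6}{7y+6}\ge\frac{5\lambda+6}{13}\ge\sqrt\lambda .
$$
Hence $\nu\ge(\ln\lambda)/(2y)\ge L\lg\lambda/(40\lambda)$. Treating the $d$ coordinates in turn proves statement 2.

\subsection{Example 4: Switching on Past Data Alone}

This example is an analytic version of the familiar gap between proper and improper online prediction; see \cite{HLM2021}. Let $D=D_0$. We may assume $D\ge1$, since otherwise the bound is zero. Write $\theta^{(0)}=1-\sum_{l\ge1}\theta^{(l)}$. For non-negative integer vectors $\alpha=(\alpha_0,\ldots,\alpha_d)$ with sum $D$, put
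$$
\Lambda_\alpha(\theta)\define\prod_{l=0}^d\binom{D\theta^{(l)}}{\alpha_l}.
$$
There are $n_D=\binom{D+d}d\le(2d)^D$ of these polynomials, and they sum to $1$ by Vandermonde's identity. If $\alpha'\ne\alpha$, then $\Lambda_\alpha$ vanishes at the point $(\alpha_1',\ldots,\alpha_d')/D\in\II$.

On $\Omega$ we have $\sum_{l=0}^d(|\theta^{(l)}|+1)\le5d+2$. The multinomial theorem gives
$$
|\Lambda_\alpha(\theta)|\le\prod_{l=0}^d\frac{\big(D(|\theta^{(l)}|+1)\big)^{\alpha_l}}{\alpha_l!}\le\frac{\big(D(5d+2)\big)^D}{D!}\le(20d)^D .
$$
Once the controller has selected $\hat\theta_k$, choose $\alpha$ with $|\Lambda_\alpha(\hat\theta_k)|\ge1/n_D$. Present $g=\frac14(20d)^{-D}\Lambda_\alpha$, and declare its true value to be zero. Then
$$
|e_k|=|g(\hat\theta_k)|\ge\tfrac14(40d^2)^{-D}\ge2\eps .
$$
After $n_D-1$ iterations some index $\alpha'$ has not been used, and the corresponding point of $\II$ explains all the data. This proves statement 3 and completes the proof of Theorem \ref{thm:Lower}. \qed

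\vspace{0.5em}
Both switching criteria of \cite{PMG} select the model for the first sample of an iteration from the data of the preceding iteration. Example 4 shows that certainty equivalence with such a criterion cannot be optimal on the analytic class. For fixed $d$, it can incur order $L^d$ errors where the law \eqref{eq:Control} incurs about $d\lg L$. The saving comes from comparing the predictions of the models at the current state and reference.

\section{Concluding Remarks} \label{sec:Conclusion}

We have replaced the asymptotic guarantee of multiple-model Adaptive ILC by bounds on the number of large errors, for new controllers that allow parameter jumps and an unknown control direction. For the linearly parameterized plant of \cite{PMG}, the optimal count is known exactly. For rational parameterizations without disturbances, it is known up to lower-order terms in the degree. For analytic parameterizations satisfying Assumption \ref{asm:Ana}, the worst-case count for deterministic controllers has order $(S+1)dL\lg\lambda/\lambda$ at small tolerances $\eps\ge128\bar w$. Without disturbances, it is asymptotic to $(S+1)d\lg\lg(1/\eps)$.

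The main limitation is computational. A bank may contain exponentially many models in $d$, and its weights require equilibrium measures. It would be useful to find cheaper weights that satisfy \eqref{eq:Contraction}. The factor $128$ has not been optimized, and tolerances closer to the disturbance level are not covered. Plants with several inputs, and the exact lower-order terms in the disturbance-free counts, are also left open.

\end{document}
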